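# WHAT DOES A HAND OF EQUILIBRIUM PLAY COST A MONTE CARLO SOLVER?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Monte Carlo solvers learn two-player zero-sum games from sampled playthroughs and then play an average strategy. That average keeps a sampling error, which an opponent can learn over a long match. We determine when the resulting loss can be avoided. The solver knows the game tree but not the chance probabilities, makes $\kappa$ private playthroughs per hand, and does not adapt to its opponent. Almost every game has a finite threshold $\kappa^*$, an explicit ratio of sampling variance to the variance of equilibrium play. Above it, one solver loses a bounded total over an endless match, even if the opponent knows the game and sees every past strategy. Below it, every solver loses at least order $\sqrt K$ over $K$ hands for infinitely many $K$, even if the opponent observes only its own payoffs. When $\kappa^*>0$, a solver whose strategies converge to equilibrium suffers that loss at every $\kappa$. This includes the exact average of Monte Carlo CFR. A solver with the memory and update cost of Monte Carlo CFR keeps the loss bounded in every game, using polylogarithmically many playthroughs per hand.

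## 1 INTRODUCTION

Monte Carlo counterfactual regret minimization, or MCCFR, approaches an equilibrium of a two-player zero-sum game by sampling playthroughs and averaging its strategies (Zinkevich et al., 2007; Lanctot et al., 2009). After $T$ iterations the reach-weighted average, called the exact average, has exploitability $O(T^{-1/2})$ (Farina et al., 2020). Anonymous (2027) shows that the standard averaging rules return something else. That paper separates rules that are only unbiased for the average from a rule that keeps it exactly, and recommends the exact one.

The average is computed in order to be played, and in play the distinction between exact and unbiased matters in another way. An opponent does not see the solver's samples. It can profit only from the part of the error that it can predict from earlier hands. The error of the exact average persists from hand to hand, so it is predictable. A strategy that was unbiased for an equilibrium, given everything played so far, would concede nothing. We ask how much simulation such play requires.

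Take matching pennies in which the winner of the comparison collects the stake only with probability $3/4$, and otherwise pays it. The solver does not know the four winning probabilities. The opponent's two actions differ in expected payoff by $+1$ or $-1$, depending on our action. In equilibrium, the sum of these differences over $K$ hands has variance $K$. The best estimate of their mean from $T$ playthroughs has variance $3/T$, which contributes $3K^2/T$ to the variance of the sum. If $T<3K$, the sum varies too much for its terms to be unpredictable. If $T>3K$, the solver has room to make its own draws more regular than coin flips, and to let the sampling error supply the missing variance. We prove that the threshold suggested by this calculation is the true one, on every game tree and for almost all chance probabilities.

Three questions guide the paper. Can a solver that only samples avoid an ever-growing loss? How many playthroughs per hand does that take? Can a converging average do it?

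We make four contributions.

1. We define a price $\kappa^*$ and prove that any higher sampling rate allows a bounded total loss (Theorem 1). The equilibrium need not be unique.
2. We prove that at any lower rate every solver loses at least order $\sqrt K$, however it samples (Theorem 2). The two theorems together show that the threshold does not depend on how much of the past the opponent observes, provided it observes its payoffs.
3. We prove that when the price is positive, strategies that converge to equilibrium lose that much at every finite rate (Theorem 3).
4. We give a solver with sampled updates and linear memory that has bounded loss in every game, with $\log^4 k$ playthroughs for hand $k$ (Theorem 4).

## 2 BACKGROUND

**Extensive-form games.** Fix a finite two-player zero-sum game tree with perfect recall. The solver represents the maximizing player, who receives $u(z)\in[-1,1]$ at leaf $z$. We write strategies in sequence form (von Stengel, 1996). A *table* $x\in X$ gives each sequence of the player's actions the product of their probabilities, and $x(z)$ is its entry for the sequence leading to $z$. The vertices of the polytope $X$ are the pure strategies. The opponent's polytope is $Y$. With $\theta(z)$ the product of the chance probabilities on the way to $z$, the expected payoff is

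$$x^\top A(\theta)\,y=\sum_z u(z)\,\theta(z)\,x(z)\,y(z).$$

The matrix $A=A(\theta)$ is linear in $\theta$. Let $v$ be the value and $e(x)=v-\min_y x^\top Ay$ the exploitability. A table is optimal if $e(x)=0$. A distribution $\mu$ over pure strategies is optimal if its mean $x_\mu$ is.

**Playthroughs.** The solver knows the tree but not $\theta$. An unknown mean payoff is modeled by a final chance move. The vectors $\theta$ that give every chance action positive probability form the relative interior $\Theta$ of a polytope. We write $\mathcal T$ for its space of directions, and "almost every" refers to Lebesgue measure on $\Theta$.

In a playthrough the solver chooses the actions of both players by any rule, chance follows $\theta$, and the solver sees the leaf. Given the solver's past, the leaf has law $r(z)\theta(z)$, where $r(z)$ is the product of the solver's action probabilities. We call $r$ a *design*. The designs form a polytope, and they include one-sided and two-sided exploration.

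**Matches.** A solver of *rate* $\kappa>0$ outputs tables $x_1,x_2,\dots$ and makes at most $\kappa k$ playthroughs in total before it outputs $x_k$. Hand $k$ is played with $x_k$ and fresh randomness. The solver receives nothing from the hands. The opponent knows $\theta$ and the solver's code, but not its coins or its playthroughs.

A *strong* opponent sees all earlier tables and hands. A *weak* opponent remembers only its own earlier strategies and payoffs. The losses $L^{\rm s}_K$ and $L^{\rm w}_K$ are $Kv$ minus the solver's expected total payoff over $K$ hands, against the best opponent of each kind. Thus

$$0\le L_K^{\rm w}\le L_K^{\rm s}\le\sum_{k\le K}\mathbb E\,e(x_k).$$

**Optimal supports.** Let $S$ and $S'$ be the sequences of the two players that some optimal strategy uses. Let $X_S$ and $Y_{S'}$ be the faces supported on them, and let $\mathcal D$ be the space of directions of $Y_{S'}$. Write $o(x)$ and $o(y)$ for the sums of the entries outside $S$ and $S'$. There are an equilibrium $(x^*,y^*)$ and $\gamma>0$ such that its entries on $S$ and $S'$ are at least $\gamma$ and

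$$x^{*\top}Ay\ge v+\gamma\,o(y),\qquad x^\top Ay^*\le v-\gamma\,o(x)\qquad\text{for all }x\in X,\ y\in Y. \tag{1}$$

We call $\theta$ *regular* if three conditions hold on a neighborhood of it:

- $S$ and $S'$ are constant.
- Such an equilibrium can be chosen as a continuously differentiable function of $\theta$.
- The linear map $d\mapsto(s^\top A(\theta)d)_s$ has constant rank on $\mathcal D$, where $s$ runs over the pure strategies in $X_S$.

Lemma 1 in Appendix A proves (1) and shows that almost every $\theta$ is regular.

## 3 THE PRICE OF A HAND

For a change $h\in\mathcal T$ of the game and a deviation $d\in\mathcal D$ of the opponent, put

$$I_r(h)=\sum_z \frac{r(z)\,h(z)^2}{\theta(z)},\qquad V_\mu(d)=\sum_s\mu(s)\,\big(s^\top A(\theta)\,d\big)^2 .$$

The first is the Fisher information about $h$ in one playthrough. The second is the variance that an optimal $\mu$ puts into the payoff of $d$. The *price* $\kappa^*(\theta)$ is the infimum of the numbers $c\ge0$ for which some optimal $\mu$ and some design $r$ satisfy

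$$\big(x_\mu^\top A(h)\,d\big)^2\le c\;I_r(h)\;V_\mu(d)\qquad\text{for all }h\in\mathcal T,\ d\in\mathcal D. \tag{2}$$

In words, $c$ playthroughs must estimate the payoff of each deviation with no more variance than one hand of the player's own mixing produces.

Consider a $2\times2$ game with random payoffs $\pm1$ and a unique, completely mixed equilibrium. Applying Cauchy–Schwarz first in $h$ and then in $r$ gives

$$\kappa^*=\frac{\Big(\sum_{i,j}x_i^*\sqrt{1-A_{ij}^2}\Big)^2}{\sum_i x_i^*\,(A_{i1}-A_{i2})^2}.$$

This is positive, and it equals $3$ in the game of Section 1.

### 3.1 Above the price the total loss is bounded

**Theorem 1 (bounded loss above the price).** *The price is finite at every regular $\theta$. For every $\kappa>0$ there is a solver of rate $\kappa$, depending only on the tree and $\kappa$, with the following properties.*

*(a) $\sup_K L_K^{\rm s}(\theta)<\infty$ at every regular $\theta$ with $\kappa^*(\theta)<\kappa$.*

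*(b) Every $\theta\in\Theta$, regular or not, has a finite $\bar\kappa(\theta)$ such that $\sup_K L_K^{\rm s}(\theta)<\infty$ whenever $\kappa>\bar\kappa(\theta)$.*

The solver never learns an equilibrium exactly. It nevertheless outputs exact independent draws from one, apart from failures whose total expected cost is finite.

The proof has three steps. Inequality (2) yields an analytic family of optimal strategies, one draw from which carries no more Fisher information than $c$ playthroughs (Lemma 2). We then turn about $ck$ playthroughs into $k$ proposed draws whose law nearly agrees with the target to second order in $\theta$. A rejection step makes the law exact at negligible extra cost (Lemma 5). Finally, a short pilot selects the neighborhood in which to work.

The theorem counts playthroughs. It does not bound this solver's computation.

## 4 WHAT OTHER SOLVERS LOSE

Both lower bounds come from one inequality. Let $\nu_K$ be the law of the table used in a uniformly random hand among the first $K$.

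**Proposition 1 (what a small loss requires).** *Fix a solver of rate $\kappa$. For almost every $\theta$ at which $L_K^{\rm w}(\theta)=o(\sqrt K)$, there are a design $r$ and a subsequential weak limit $\nu$ of the $\nu_K$ such that the mean $x_\nu$ is optimal and*

$$\big(x_\nu^\top A(h)\,d\big)^2\le\kappa\;I_r(h)\;\mathbb E_{x\sim\nu}\big(x^\top A(\theta)\,d\big)^2\qquad\text{for all }h\in\mathcal T,\ d\in\mathcal D. \tag{3}$$

The proof uses only that the first $K$ tables depend on at most $\kappa K$ playthroughs. The results of this section therefore also cover solvers that are told $K$ and do all their sampling before the match.

### 4.1 Below the price every solver loses at the square-root rate

**Theorem 2 (unbounded loss below the price).** *Every solver of rate $\kappa$ has $\limsup_K L_K^{\rm w}(\theta)/\sqrt K>0$ at almost every $\theta$ with $\kappa^*(\theta)>\kappa$.*

An exceptional set is unavoidable, since a solver can have the equilibrium of one game built in. The order $\sqrt K$ is tight. At any positive rate, the running exact average of MCCFR with simultaneous updates has $\mathbb E\,e(x_k)=O(k^{-1/2})$, so it loses $O(\sqrt K)$.

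### 4.2 Converging strategies lose that much at every rate

**Theorem 3 (what the exact average loses).** *Every solver of finite rate has $\limsup_K L_K^{\rm w}(\theta)/\sqrt K>0$ at almost every $\theta$ at which $\kappa^*(\theta)>0$ and $\frac1K\sum_{k\le K}\mathbb E\,e(x_k)\to0$.*

This covers the exact average, every other convergent averaging rule, and every method whose last iterate converges. The last factor of (3) measures the variation of the tables, and that variation is what conceals the sampling error. At a fixed rate, bounded loss requires tables that stay exploitable one by one and are optimal only in the mean.

## 5 BOUNDED LOSS AT THE COST OF A SAMPLED UPDATE

A slowly growing rate permits a much simpler solver. It uses exact averages to find the supports and an *anchor* $(x^0,y^0)$ on them, with behavioral strategies $\sigma^0$. It then replaces regret matching by the affine rule

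$$x(I,a)=x(\mathrm{par}(I))\,\sigma^0(I,a)+w(I,a), \tag{4}$$

and likewise for $y$. Here $\mathrm{par}(I)$ is the sequence leading to the information set $I$, and the entries of $w$ sum to zero at each set. As in the rule of Anonymous (2027), a visit reads one number from the parent. Because (4) is affine, the mean of the iterates follows the noiseless iteration.

Let $n$ be the number of sequences of both players. In Algorithm 1, MCCFR means outcome sampling with simultaneous updates, run for $\lfloor m/(n+1)\rfloor$ iterations and returning the exact average. A *bonus* $t$ on a sequence pays its owner $t$ times the entry of that sequence, at the other player's expense. MCCFR estimates the bonuses without bias by drawing one sequence uniformly in each iteration.

**Algorithm 1** The affine solver with budget $T$. Put $\tau=T^{-1/8}$, $m=\lfloor T/4\rfloor$, $\eta=m^{-2/3}$ and $b=\lfloor\eta m/12\rfloor$. If $m\le n$, return any table.

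1. For each of the $n$ sequences, run MCCFR with bonus $\tau^2$ on that sequence. Let $(x',y')$ be the mean of the results.
2. Keep the sequences whose entry in $(x',y')$ is at least $\tau$. Run MCCFR with bonus $\tau$ on all other sequences, obtaining $(x'',y'')$.
3. Form the anchor from $\frac12(x'+x'',y'+y'')$ by deleting the actions not kept and renormalizing. If a set with a kept parent has no kept action, return $x'$.
4. Draw $L$, the sum of $b$ independent geometric variables on $\{0,1,\dots\}$ with mean $1/\eta$. If $L>m$, return $x^0$.
5. Start from $w=0$ and perform $L$ iterations:
   - Make one traversal per player. The traversing player follows the anchor and the other follows (4).
   - Give each action $(I,a)$ taken by the traversing player that player's payoff divided by the anchor's entry at $(I,a)$. Give the other actions zero.
   - Subtract the mean over the kept actions at each set. After both traversals, add $\eta$ times the result to $w$.
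   - If $\|w\|_1$ reaches the smallest kept entry of the anchor, abort and return $x^0$.
6. Return the current $x$.

**Theorem 4 (nearly unbiased at sampled cost).** *Algorithm 1 makes at most $T$ playthroughs and stores $O(n)$ numbers. With $H$ the depth of the tree and $a_{\max}$ the largest number of actions, it does $O(Ha_{\max})$ arithmetic per playthrough and $O(n^2)$ in addition. For every $\theta\in\Theta$ there are $C,c>0$ such that its output $\hat x$ satisfies*

$$e(\mathbb E\,\hat x)\le C\exp(-c\,T^{1/3}).$$

*Playing hand $k$ with an independent run of budget $\lceil\log^4(k+1)\rceil$ gives $\sup_K L_K^{\rm s}(\theta)<\infty$.*

## 6 RELATED WORK

**Sampled CFR and its average.** Farina et al. (2020) bound the exploitability of the exact average with high probability, and Anonymous (2027) shows how to keep that average at sampled cost. Algorithm 1 uses both results. Šustr et al. (2020) evaluate an algorithm by its worst-case payoff over a repeated game, as we do.

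**Games with noisy payoffs.** The closest work is that of Maiti et al. (2023) on matrix games. They obtain polylogarithmic loss by reacting to the opponent's actions. They also prove a $\sqrt K$ lower bound for algorithms that ignore those actions, against an opponent who knows the current mixed strategy. Theorem 1 shows that this barrier disappears above the price when the current strategy is private. Theorem 2 shows that below the price it survives against a much weaker opponent.

Jiang & Zhang (2026) estimate an equilibrium of a matrix game with bias $\varepsilon$ from $O(\varepsilon^{-1}\log(1/\varepsilon))$ samples, with game-dependent constants. Theorem 4 makes the mean output $\varepsilon$-optimal with $O(\log^3(1/\varepsilon))$ samples in every extensive-form game. The preprint arXiv:2612.38412 distinguishes the exploitability of the mean from the mean exploitability, for rules that aggregate a language model's sampled actions.

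**Exact simulation.** A Bernoulli factory turns flips of an unknown coin into a flip whose probability is a given function of the coin's (Keane & O'Brien, 1994). Nacu & Peres (2005) construct factories with exponential tails for analytic functions, and Huber (2016) and Mendo (2019) study the number of flips. Lemma 3 combines the doubling and hypergeometric comparison of Nacu & Peres with random truncation as in Rhee & Glynn (2015). The Gaussian comparison in Lemma 5 follows the theory of local experiments (Le Cam, 1986) and the first-order simulation of Matsumoto (2010). The passage to almost every game in Proposition 1 is the argument of Bahadur (1964).

**Limited randomness.** Neyman & Okada (2000) and Gossner & Vieille (2002) study players who know the game but have a limited supply of entropy. Our solver has unlimited entropy, and its scarce resource is Fisher information.

## 7 CONCLUSION

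In almost every game, equilibrium play from a simulator has a sharp price per hand. Above it the total loss can be bounded, and below it the loss is of order $\sqrt K$. When the price is positive, no convergent average attains bounded loss at a fixed rate. The affine solver attains it at a polylogarithmic rate. The results are asymptotic, with constants that depend on the game, and we report no experiments. The lower bounds concern solvers that learn chance by sampling and do not react to the opponent. Whether the exact price can be attained with sampled updates remains open.

## A PROOFS

We assume $D=\dim\Theta\ge1$, since otherwise nothing is unknown. We use $D$ of the numbers $\theta(z)$ as affine coordinates on $\Theta$. A playthrough steered toward $z$ ends there with probability $\theta(z)$, so each coordinate is available as a coin. A random variable has an *exponential tail* if it has a finite exponential moment.

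We use two facts about semialgebraic sets (Bochnak et al., 1998; van den Dries, 1998). First, a semialgebraic set-valued map with nonempty values has a semialgebraic selection. Second, given finitely many semialgebraic functions, their domain splits into finitely many embedded analytic submanifolds, called strata, on each of which the functions are analytic and of constant sign.

### A.1 Optimal strategies near a regular game

**Lemma 1 (optimal supports).** *(a) An equilibrium as in (1) exists, and almost every $\theta$ is regular.*

*(b) $x^\top Ay^*=v$ on $X_S$ and $x^{*\top}Ay=v$ on $Y_{S'}$.*

*(c) A table $x\in X_S$ is optimal if and only if $x^\top Ad=0$ for all $d\in\mathcal D$ and $x^\top Ay\ge v$ for all pure $y\notin Y_{S'}$.*

*Proof.* (a) A solvable linear program and its dual have optimal solutions in which every nonnegative variable or its dual slack is positive (Goldman & Tucker, 1956). In the sequence-form program the slack vector $\rho\ge0$ of $x^*$ satisfies $x^{*\top}Ay=v+\rho^\top y$ on $Y$. It is positive exactly off the support of $y^*$. Every optimal $y$ has $\rho^\top y=0$, so that support is $S'$. The same argument for the other player gives (1).

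The supports, the rank in the definition of regularity, and the set of equilibria satisfying (1) are semialgebraic in $\theta$. Select one such equilibrium and stratify. Every point of a full-dimensional stratum is regular, and the other strata have measure zero.

(b) The linear function $x\mapsto x^\top Ay^*$ attains its maximum over $X_S$ at the relative interior point $x^*$, so it is constant there. The other claim is symmetric.

(c) For $d\in\mathcal D$ and small $\epsilon>0$, both $y^*\pm\epsilon d$ lie in $Y$. An optimal $x$ earns at least $v$ against both and exactly $v$ against $y^*$, so $x^\top Ad=0$. Conversely, these equations and (b) give payoff $v$ on all of $Y_{S'}$, and the inequalities cover the remaining pure strategies. □

**Lemma 2 (a family with little information).** *Let $\theta_0$ be regular. Then $\kappa^*(\theta_0)<\infty$. For every $c>\kappa^*(\theta_0)$ there are a design $r>0$ and an analytic family $\mu_\theta$ near $\theta_0$, with fixed support and optimal at each $\theta$, whose Fisher information at $\theta_0$ satisfies*

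$$J(h):=\sum_s\frac{(\partial_h\mu_\theta(s))^2}{\mu_{\theta_0}(s)}\le c\,I_r(h)\qquad\text{for all }h\in\mathcal T .$$

*Proof.* Choose $\mu^\circ$ with mean $x^*$ and positive on every pure strategy in $X_S$. Choose any design $r^\circ>0$, so that $I_{r^\circ}$ is positive definite.

Suppose $V_{\mu^\circ}(d)=0$. Then $x^\top A(\theta_0)d=0$ on the span of $X_S$. Differentiating the identity $x^*(\theta)^\top A(\theta)d=0$ gives

$$x^{*\top}A(h)d=-(\partial_hx^*)^\top A(\theta_0)d=0 .$$

The bilinear form in (2) thus vanishes on the kernel of $V_{\mu^\circ}$. Hence $(\mu^\circ,r^\circ)$ satisfies (2) with a finite constant $c^\circ>0$.

Take $(\mu^1,r^1)$ satisfying (2) with a constant $c^1\in(0,c)$, and put

$$\mu=(1-t)\mu^1+t\mu^\circ,\qquad c'=(1-t)c^1+tc^\circ,\qquad r=\frac{(1-t)c^1r^1+tc^\circ r^\circ}{c'} .$$

By Cauchy–Schwarz, $(\mu,r)$ satisfies (2) with $c'$. Fix $t>0$ so small that $c'\le c$. Then $r>0$, and $\mu$ is optimal and positive on every pure strategy in $X_S$. By (1), it earns strictly more than $v$ against every pure $y\notin Y_{S'}$.

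Choose $d_1,\dots,d_p\in\mathcal D$ whose images under $d\mapsto(s^\top A(\theta_0)d)_s$ form a basis of the range. Since the rank is constant, their images remain a basis near $\theta_0$. If $p=0$, take $\mu_\theta=\mu$. Otherwise let $g_\theta(s)=(s^\top A(\theta)d_l)_{l\le p}$ and define

$$\lambda(\theta)=-\big(\mathbb E_\mu\,g_\theta\,g_{\theta_0}^\top\big)^{-1}\mathbb E_\mu\,g_\theta,\qquad \mu_\theta(s)=\mu(s)\big(1+g_{\theta_0}(s)^\top\lambda(\theta)\big).$$

The matrix $\Sigma=\mathbb E_\mu g_{\theta_0}g_{\theta_0}^\top$ is invertible, and $\mathbb E_\mu g_{\theta_0}=0$. Hence $\lambda(\theta_0)=0$, and near $\theta_0$ the family $\mu_\theta$ is analytic, positive and sums to one. By construction $\mathbb E_{\mu_\theta}g_\theta=0$. The strict inequalities persist by continuity, so $\mu_\theta$ is optimal by Lemma 1(c).

Finally let $q=(x_\mu^\top A(h)d_l)_l$. Then $\partial_h\lambda=-\Sigma^{-1}q$ and $J(h)=q^\top\Sigma^{-1}q$. For $d=\sum_l(\Sigma^{-1}q)_l\,d_l$, both $x_\mu^\top A(h)d$ and $V_\mu(d)$ equal $J(h)$. Inequality (2) gives $J(h)\le c\,I_r(h)$. □

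### A.2 Exact draws at the rate of the Fisher information

**Lemma 3 (a small unbiased estimate).** *Given $p_0\in[0,1]$ and $\delta\in(0,1]$, there is a procedure that flips a coin of unknown probability $p$ and has the following properties whenever $|p-p_0|\le\delta$. Its output $W$ satisfies $|W|\le8\delta$ and $\mathbb EW=p-p_0$. Its number of flips $N$ satisfies $\Pr(N>t)\le3e^{-\delta^2t/2}$, and hence $\mathbb EN\le6/\delta^2$.*

*Proof.* Let $n_j=2^j\lceil\delta^{-2}\rceil$, and let $E_j$ be the mean of the first $n_j$ flips minus $p_0$. Let $\phi$ clip to $[-4\delta,4\delta]$. Let $j_1$ be the first $j\ge0$ with $|E_j|\le2\delta$. Let $j_0\ge0$ be independent of the flips, with $\Pr(j_0\ge j)=e^{-n_{j-1}\delta^2}$ for $j\ge1$. Stop at level $j^*=\max(j_0,j_1)$ and return

$$W=\phi(E_0)+\sum_{j=1}^{j^*}\frac{\Delta_j}{\pi_j},\qquad \Delta_j=\phi(E_j)-\mathbb E[\phi(E_{j-1})\mid E_j],\qquad \pi_j=\Pr(j^*\ge j\mid E_j).$$

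Given $E_j$, the first $n_j$ flips are in uniformly random order. So $\Delta_j$ and $\pi_j$ can be computed without knowing $p$. Under this conditioning, $E_i$ for $i<j$ has mean $E_j$ and variance at most $1/(4n_i)$. It differs from $E_j$ by more than $\delta$ with probability at most $2e^{-2n_i\delta^2}$ (Hoeffding, 1963, sampling without replacement).

If $|E_j|>3\delta$, then

$$|\Delta_j|\le\frac1{2\sqrt{n_{j-1}}},\qquad \pi_j\ge\Pr(j_1\ge j\mid E_j)\ge1-\sum_{i\ge0}2e^{-2^{i+1}}\ge\frac12 .$$

If $|E_j|\le3\delta$, then $\Delta_j=\mathbb E[E_{j-1}-\phi(E_{j-1})\mid E_j]$. The integrand is at most $|E_{j-1}-E_j|$ in magnitude and vanishes unless that difference exceeds $\delta$. Cauchy–Schwarz gives

$$|\Delta_j|\le n_{j-1}^{-1/2}e^{-n_{j-1}\delta^2}\le n_{j-1}^{-1/2}\pi_j .$$

In both cases $|\Delta_j|/\pi_j\le n_{j-1}^{-1/2}$. Therefore $|W|\le4\delta+\delta/(1-2^{-1/2})\le8\delta$. By dominated convergence,

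$$\mathbb EW=\mathbb E\phi(E_0)+\sum_{j\ge1}\mathbb E\Delta_j=\lim_j\mathbb E\phi(E_j)=p-p_0 .$$

For $j\ge1$, Hoeffding's inequality gives $\Pr(j^*\ge j)\le e^{-n_{j-1}\delta^2}+\Pr(|E_{j-1}|>2\delta)\le3e^{-n_j\delta^2/2}$. This proves the tail bound for $t\ge n_0$. For $t<n_0\le2/\delta^2$ the bound exceeds one. □

**Lemma 4 (a coin for an analytic function).** *Let $f$ be analytic near $\theta_0$ with $f(\theta_0)=1-\beta$ and $0<\beta\le\frac12$. On some neighborhood of $\theta_0$, one procedure flips a coin of probability $f(\theta)$. Its number of playthroughs has an exponential tail and mean at most*

$$C_\beta\big(1+\|\nabla f(\theta_0)\|^2+\|\nabla^2f(\theta_0)\|\big),$$

*where $C_\beta$ depends only on $\beta$ and $D$.*

*Proof.* Write $f=1-\beta+\sum_{|\alpha|\ge1}a_\alpha(\theta-\theta_0)^\alpha$ and $b_j=\sum_{|\alpha|=j}|a_\alpha|$. By analyticity, $b_j$ grows at most geometrically.

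Estimate each coordinate of $\theta-\theta_0$ by Lemma 3 with radius $\delta_1=\min\{1,\beta/(16b_1)\}$. This gives an unbiased estimate $W_1$ of the linear part with $|W_1|\le\beta/2$, at mean cost at most $6D/\delta_1^2$.

For the other terms take a small $\delta\le\delta_1$. Select the index $\alpha$, where $|\alpha|\ge2$, with probability $p_\alpha=2|a_\alpha|(8\delta)^{|\alpha|}/\beta$. These probabilities sum to at most one for small $\delta$. If no index is selected, put $W_2=0$. Otherwise estimate the $|\alpha|$ factors of $(\theta-\theta_0)^\alpha$ independently by Lemma 3 with radius $\delta$, and let $W_2$ be their product times $a_\alpha/p_\alpha$.

For $\|\theta-\theta_0\|_\infty\le\delta$, the estimate $W_2$ is unbiased for the terms of degree at least two, and $|W_2|\le\beta/2$. Its mean cost is at most

$$\frac{12}\beta\sum_{j\ge2}j\,b_j\,8^j\delta^{j-2},$$

which is at most $1+1536\,b_2/\beta$ for small $\delta$. The selected degree has a geometric tail, so the cost has an exponential tail. Finally, flip a coin of probability $1-\beta+W_1+W_2\in[0,1]$. □

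The neighborhood in Lemma 4 depends on all of $f$, but the mean cost depends only on two derivatives. The next proof makes those two derivatives small.

**Lemma 5 (exact draws).** *Let $\mu_\theta$ be an analytic family of positive distributions on a finite set, defined near $\theta_0$. Let $r>0$ be a design, and suppose the Fisher informations at $\theta_0$ satisfy $J\preceq c\,I_r$ with $c>0$. For every $c'>c$ there are an integer $k$, a neighborhood of $\theta_0$, and a procedure that returns $k$ independent draws from $\mu_\theta$ at every $\theta$ in that neighborhood. Its number of playthroughs has an exponential tail and mean at most $c'k$.*

*Proof.* Let $P_\theta$ be the law of the leaves $\omega$ of $\lceil ck\rceil$ playthroughs under $r$. Let $Q_\theta$ be the law of $k$ independent draws $\mathbf s$ from $\mu_\theta$. Until the last step, derivatives and expectations are taken at $\theta_0$, and $k\to\infty$.

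*The proposal.* Put $\Lambda_P=\nabla\log P_\theta(\omega)$ and $\Lambda_Q=\nabla\log Q_\theta(\mathbf s)$. Let $\Gamma$ be a centered Gaussian vector with covariance $cI_r-J$, independent of $\mathbf s$. Both $\Lambda_P/\sqrt k$ and $\Lambda_Q/\sqrt k+\Gamma$ converge in law to the centered Gaussian with covariance $cI_r$, and their second moments converge. This implies convergence in quadratic Wasserstein distance (Villani, 2009, Theorem 6.9). So $\omega$ can be coupled with $(\mathbf s,\Gamma)$ in such a way that

$$\mathbb E\big\|\Lambda_P-\Lambda_Q-\sqrt k\,\Gamma\big\|^2=o(k). \tag{5}$$

To propose $\mathbf s$, draw $\omega$ from the simulator and then draw $\mathbf s$ from its conditional law given $\omega$ in this coupling. Under $\theta$ the proposal has law

$$\tilde Q_\theta(\mathbf s)=Q_{\theta_0}(\mathbf s)\;\mathbb E\big[P_\theta(\omega)/P_{\theta_0}(\omega)\mid\mathbf s\big].$$

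*Its derivatives.* At $\theta_0$ we have $\tilde Q=Q$ and

$$\frac{\nabla\tilde Q}{\tilde Q}=\mathbb E[\Lambda_P\mid\mathbf s]=:\tilde\Lambda,\qquad \frac{\nabla^2\tilde Q}{\tilde Q}=\mathbb E\big[\Lambda_P\Lambda_P^\top+\nabla^2\log P\mid\mathbf s\big].$$

The following error terms are in $L^1$. By the law of large numbers, $\nabla^2\log P=-ckI_r+o(k)$ and $\nabla^2\log Q=-kJ+o(k)$. By (5), Cauchy–Schwarz and the independence of $\Gamma$ and $\mathbf s$,

$$\frac{\nabla^2\tilde Q}{\tilde Q}=\Lambda_Q\Lambda_Q^\top+k(cI_r-J)-ckI_r+o(k)=\frac{\nabla^2Q}{Q}+o(k).$$

The ratio $R_\theta(\mathbf s)=Q_\theta(\mathbf s)/\tilde Q_\theta(\mathbf s)$ is analytic and equals one at $\theta_0$. Its derivatives there are

$$\nabla R=\Lambda_Q-\tilde\Lambda,\qquad \nabla^2R=\frac{\nabla^2Q}Q-\frac{\nabla^2\tilde Q}{\tilde Q}-\nabla R\,\tilde\Lambda^\top-\tilde\Lambda\,\nabla R^\top .$$

Jensen's inequality and (5) give $\mathbb E\|\nabla R\|^2=o(k)$. Since $\mathbb E\|\tilde\Lambda\|^2=O(k)$, we also have $\mathbb E\|\nabla^2R\|=o(k)$.

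*Rejection.* Accept the proposal with probability $(1-\beta)R_\theta(\mathbf s)$, using Lemma 4 on fresh playthroughs, and repeat until one is accepted. There are finitely many $\mathbf s$, so one neighborhood serves them all. An attempt returns $\mathbf s$ with probability $(1-\beta)Q_\theta(\mathbf s)$. The output therefore has law exactly $Q_\theta$. The mean total cost is at most

$$\frac1{1-\beta}\Big(\lceil ck\rceil+C_\beta\sum_{\mathbf s}\tilde Q_\theta(\mathbf s)\big(1+\|\nabla R(\mathbf s)\|^2+\|\nabla^2R(\mathbf s)\|\big)\Big).$$

This bound is continuous in $\theta$ and equals $(ck+o(k))/(1-\beta)$ at $\theta_0$. Choose $\beta$, then $k$, then the neighborhood, so that it is at most $c'k$.

The attempts are independent. The cost $N_1$ of one attempt satisfies $\mathbb Ee^{tN_1}<\infty$ and $\mathbb E[e^{tN_1};\text{rejection}]<1$ for small $t>0$. Hence the total cost has an exponential tail. □

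**Proof of Theorem 1.** Finiteness of the price is part of Lemma 2. Call a compact set $\mathcal C\subset\Theta$ *affordable* if there are $k$, $c'<\kappa$ and one procedure with the following property. At each $\theta\in\mathcal C$ it returns $k$ independent draws from a distribution optimal at $\theta$, at a cost with an exponential tail and mean at most $c'k$.

By Lemmas 2 and 5, every regular $\theta$ with $\kappa^*(\theta)<\kappa$ is interior to an affordable ball.

For (b), select an optimal $\mu_\theta$ semialgebraically on all of $\Theta$. Stratify so that it is analytic with fixed support on each stratum. Near a point $\theta_0$, extend it off the stratum by composing with a local analytic retraction. Lemma 5 applies to the extension with any $r>0$ and a large enough $c$. Thus $\theta_0$ has a compact neighborhood within its stratum that is affordable for every $\kappa$ above some finite $\bar\kappa(\theta_0)$.

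Taking countable subcovers, we obtain a list $\mathcal C_1,\mathcal C_2,\dots$ of affordable sets containing every point covered by (a) or (b) for the given $\kappa$.

The solver works in epochs. Epoch $i$ has $i$ hands and a budget of $\kappa(i-1)$ fresh playthroughs, which respects the rate. The solver estimates each coordinate of $\theta$ from $\lceil\sqrt i\rceil$ playthroughs. It selects the first $\mathcal C_j$ within $i^{-1/8}$ of the estimate in the maximum norm. It then repeats that set's procedure until it has $i$ pure strategies, and uses them as its tables. If no set is selected or the budget runs out, it plays a fixed table.

Let $\mathcal C_j$ be the first set containing the true $\theta$. For large $i$, each of the finitely many earlier sets is farther than $2i^{-1/8}$ from $\theta$. By Hoeffding's inequality, the solver then selects $\mathcal C_j$ except with probability at most $2De^{-2i^{1/4}}$. The draws have mean cost at most $c'i+O(1)$. By Chernoff's bound, they exceed the remaining budget with probability exponentially small in $i$.

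Hence the epoch's tables coincide with $i$ independent draws from an optimal distribution, except with a probability $\beta_i$ satisfying $\sum_i i\beta_i<\infty$. Such draws are independent of all earlier tables and hands, so each earns at least $v$ against a strong opponent. Payoffs have range at most two, so $L_K^{\rm s}\le\sum_i2i\beta_i$ for every $K$. □

### A.3 The lower bounds

**Lemma 6 (a small loss limits the variance of the sum).** *Let $\theta$ be regular, $d\in\mathcal D$ and $\theta_K\to\theta$. Suppose $L_K^{\rm w}(\theta_K)=o(\sqrt K)$ along a sequence of $K$. Put $g_k=x_k^\top A(\theta_K)d$ and $G=K^{-1/2}\sum_{k\le K}g_k$. Under $\theta_K$ there are random variables $\tilde G$ such that, along that sequence,*

$$\mathbb E|G-\tilde G|\to0,\qquad \mathbb E\tilde G=0,\qquad \mathbb E\tilde G^2\le\frac1K\sum_{k\le K}\mathbb Eg_k^2+o(1).$$

*Proof.* Write $y^*=y^*(\theta_K)$. By regularity, one $\epsilon>0$ satisfies $y^*\pm\epsilon d\in Y$ for all large $K$. Consider the weak opponent that tosses a fair coin in each hand.

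- On heads, it draws a uniform sign $\chi$, plays $y^*+\chi\epsilon d$, and records $\hat g_k=2\chi u_k/\epsilon$, where $u_k$ is the solver's payoff.
- On tails, it records $\hat g_k=0$ and plays $y^*-\epsilon\,\mathrm{sign}(m_k)\,d$, where $m_k=\mathbb E[g_k\mid\hat g_1,\dots,\hat g_{k-1}]$.

The joint law of the tables and records does not depend on the play after tails, so $m_k$ is well defined. Let $\mathcal F$ be the sigma-field generated by the tables. Given $\mathcal F$, the records are independent and bounded, with means $g_k$. Hence $m_k$ is also the conditional mean of $\hat g_k$ given the earlier records.

The solver's expected payoff in hand $k$ is at most $v-\frac\epsilon2\mathbb E|m_k|$. Therefore $R=K^{-1/2}\sum_km_k$ tends to zero in $L^1$. Put

$$M=K^{-1/2}\sum_k(\hat g_k-m_k),\qquad N=K^{-1/2}\sum_k(\hat g_k-g_k).$$

Then $G=M+R-N$, $\mathbb E[N\mid\mathcal F]=0$, and $\mathbb EN^4$ is bounded. Since $M$ is a sum of martingale differences,

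$$\mathbb EM^2\le\frac1K\sum_k\mathbb E\hat g_k^2=\frac1K\sum_k\mathbb Eg_k^2+\mathbb EN^2 .$$

Let $\tilde G=\mathbb E[M\mid\mathcal F]=G-\mathbb E[R\mid\mathcal F]$. This has the first two properties. The remainder $W=M-\tilde G$ satisfies $\mathbb EM^2=\mathbb E\tilde G^2+\mathbb EW^2$ and $\mathbb E|W-N|\le2\mathbb E|R|$.

Let $\psi$ clip to $[-\Lambda,\Lambda]$. From $W^2\ge2W\psi(N)-\psi(N)^2$ we get

$$\mathbb EW^2\ge\mathbb EN^2-\mathbb E(N-\psi(N))^2-4\Lambda\,\mathbb E|R|\ge\mathbb EN^2-\frac{\mathbb EN^4}{\Lambda^2}-4\Lambda\,\mathbb E|R| .$$

Letting $K\to\infty$ and then $\Lambda\to\infty$ gives $\mathbb EW^2\ge\mathbb EN^2-o(1)$. The third property follows. □

**Proof of Proposition 1.** *Nearby games also have small loss.* The function $L_K^{\rm w}$ is continuous, since it is $Kv(\theta)$ minus a minimum of finitely many polynomials. Let $f_K=\min\{1,L_K^{\rm w}/\sqrt K\}$, extended by one outside $\Theta$. Let $\mathcal B$ be the set of regular points at which $f_K\to0$. For fixed $h\in\mathcal T$,

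$$\int_{\mathcal B}f_K\big(\theta+h/\sqrt K\big)\,d\theta\le\int_{\mathcal B}f_K+\mathrm{vol}\big((\mathcal B+h/\sqrt K)\setminus\mathcal B\big)\longrightarrow0,$$

by dominated convergence and continuity of translation in $L^1$.

Fix a countable dense subset $\mathcal H$ of the unit ball of $\mathcal T$. A diagonal argument gives a sequence of $K$ along which $f_K(\theta+h/\sqrt K)\to0$ for almost every $\theta\in\mathcal B$ and all $h\in\mathcal H$. Fix such a $\theta$.

Pad the solver so that it makes exactly $T=\lfloor\kappa K\rfloor$ playthroughs, with random designs $r_1,\dots,r_T$. Put $\bar r_K=\frac1T\sum_t\mathbb E_\theta r_t$. Pass to a subsequence along which $\bar r_K\to r$ and $\nu_K\to\nu$. Let $\bar x=\frac1K\sum_kx_k$. A weak opponent can always play a best response to $\mathbb E_\theta\bar x$. So $e(\mathbb E_\theta\bar x)\le L_K^{\rm w}/K\to0$, and $x_\nu$ is optimal.

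*The information in the playthroughs.* Fix $h\in\mathcal H$ and $d\in\mathcal D$, and let $\theta'=\theta+h/\sqrt K$. Below, $C$ does not depend on $h$, $K$ or the clipping level. The likelihood ratio of $\theta'$ to $\theta$ after $t$ playthroughs is

$$\ell_t=\prod_{j\le t}\Big(1+\frac{h(z_j)}{\sqrt K\,\theta(z_j)}\Big).$$

Under $\theta$ and given the past, factor $t$ has mean one and variance $I_{r_t}(h)/K\le C\|h\|^2/K$. Hence $\mathbb E_\theta\ell_t^2\le1+C\|h\|^2$. By Cauchy–Schwarz, $\mathbb E_\theta|\ell_t^2-1|\le C\|h\|$. It follows that

$$\mathbb E_\theta(\ell_T-1)^2=\frac1K\sum_{t\le T}\mathbb E_\theta\big[\ell_{t-1}^2I_{r_t}(h)\big]\le\kappa I_{\bar r_K}(h)+C\|h\|^3. \tag{6}$$

In particular, $\|\mathbb E_{\theta'}\bar x-\mathbb E_\theta\bar x\|\le C\|h\|$.

*Comparing the two games.* Let

$$G=K^{-1/2}\sum_kx_k^\top A(\theta)d=K^{-1/2}\sum_kx_k^\top A(\theta')d-\bar x^\top A(h)d .$$

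Lemma 6, applied at $\theta$ and at $\theta'$, gives

$$\mathbb E_\theta G=o(1),\qquad \mathbb E_{\theta'}G=-\mathbb E_{\theta'}\bar x^\top A(h)d+o(1).$$

It also shows that under either law, $G$ is within $o(1)$ in $L^1$ of a variable with second moment at most $C$. With $\psi$ the clip to $[-\Lambda,\Lambda]$, both laws therefore give $\mathbb E|G-\psi(G)|\le C/\Lambda+o(1)$. Writing $V=\mathbb E_{x\sim\nu}(x^\top A(\theta)d)^2$, the lemma further gives $\mathbb E_\theta\psi(G)^2\le V+o(1)$.

Now $\mathbb E_{\theta'}\psi(G)-\mathbb E_\theta\psi(G)=\mathbb E_\theta[(\ell_T-1)\psi(G)]$. Apply Cauchy–Schwarz and (6), let $K\to\infty$, and then let $\Lambda\to\infty$. We obtain

$$|x_\nu^\top A(h)d|\le\sqrt{\big(\kappa I_r(h)+C\|h\|^3\big)V}+C\|h\|^2 .$$

By continuity this holds on the whole unit ball. Replace $h$ by $th$, divide by $t$, and let $t\downarrow0$. This gives (3). □

**Proof of Theorem 2.** Take any $\theta$ at which the conclusion of Proposition 1 holds. Draw $x\sim\nu$, and then draw a pure strategy with mean $x$. Its law $\mu$ has mean $x_\nu$, so it is optimal. By Jensen's inequality, $V_\mu(d)\ge\mathbb E_{x\sim\nu}(x^\top Ad)^2$. Thus (3) implies (2) with $c=\kappa$, and $\kappa^*(\theta)\le\kappa$. Hence the points with $\kappa^*(\theta)>\kappa$ and $L_K^{\rm w}=o(\sqrt K)$ form a null set. □

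**Proof of Theorem 3.** Suppose in addition that the mean exploitability of the tables tends to zero. Then $\nu$ is supported on optimal tables. By Lemma 1(c), the right side of (3) vanishes. So (2) holds with $c=0$, and $\kappa^*(\theta)=0$. Hence the points with converging tables, positive price and $L_K^{\rm w}=o(\sqrt K)$ form a null set. □

### A.4 The affine solver

**Proof of Theorem 4.** Steps 1 and 2 together use at most $2m$ playthroughs, and so does step 5. Each iteration reads and updates only the sets on a bounded number of paths, and $\|w\|_1$ is maintained along the way. The exact averages are kept by the parent-read rule (Anonymous, 2027, Proposition 1). Each of the $n+1$ runs needs $O(n)$ further work to start and finish. This gives the resource bounds.

Below, $C$ and $c$ are positive constants depending on the game. It suffices to treat large $T$.

*The anchor.* For a payoff function $f$, the gap of $(x,y)$ is $\max_{\tilde x}f(\tilde x,y)-\min_{\tilde y}f(x,\tilde y)$. Suppose CFR with simultaneous updates receives bounded unbiased payoff estimates for $t$ iterations. Then its exact average has gap at most $C\sqrt{(1+\log(1/\beta))/t}$ with probability at least $1-\beta$ (Farina et al., 2020). This is CFR's regret bound on the estimates, combined with Azuma's inequality for each pure strategy.

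Except with probability $Ce^{-cT^{1/3}}$, all $n+1$ runs therefore have gap at most $\varepsilon=T^{-1/3}$. Condition on their results in this event, and note that $\varepsilon=o(\tau^2)$.

Let $(x,y)$ be the result of the run with a bonus on the player's sequence $i$. Testing its gap against $(x^*,y^*)$ and using (1) gives

$$\gamma\big(o(x)+o(y)\big)+\tau^2(x_i^*-x_i)\le\varepsilon .$$

The same holds for the opponent's sequences. Thus $(x',y')$ has entries at least $\gamma/(2n)$ on $S\cup S'$ and $O(\tau^2)$ elsewhere, so step 2 keeps exactly $S\cup S'$. The bonuses change payoffs by at most $\tau^2$, so $e(x')=O(\tau^2)$.

In step 2 the payoff is $f(x,y)=x^\top Ay+\tau o(x)-\tau o(y)$. For $\tau\le\gamma/2$, inequality (1) gives

$$f(x'',y)\ge f(x^*,y'')-\varepsilon\ge v-\varepsilon\qquad\text{for all }y\in Y .$$

Taking $y=y^*$ shows $o(x'')\le2\varepsilon/\gamma$. Hence $x''^\top Ay\ge v-2\varepsilon+\tau o(y)$.

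Step 3 moves the midpoint by $O(\tau^2)$. The anchor therefore lies in $X_S\times Y_{S'}$, has entries at least $c$ on the supports, and satisfies

$$x^{0\top}Ay\ge v-C\tau^2+\tfrac\tau2\,o(y)\qquad\text{for all }y\in Y. \tag{7}$$

The symmetric inequality holds for $y^0$.

*A nearby zero is optimal.* Let $w=(w^x,w^y)$ range over the vectors on the kept actions that sum to zero at each set. Rule (4) reads $x=x^0+Uw^x$ and $y=y^0+U'w^y$. Here $U$ and $U'$ are bijections onto the direction spaces of $X_S$ and $Y_{S'}$. By (4), they and their inverses have norm at most $C$, whatever the anchor. Define

$$F(w)=\big(U^\top Ay,\;-U'^\top A^\top x\big)=F(0)+Bw .$$

The operator $B$ is skew-symmetric and has norm at most $C$. Its nonzero singular values are at least $c$, because $U^\top AU'$ is a fixed pairing of the two direction spaces composed with these bijections.

By Lemma 1(b), $F$ vanishes at the point representing $(x^*,y^*)$. Applying (7) to $y^*\pm\epsilon d$ for $d$ in a fixed basis of $\mathcal D$, and arguing likewise for $y^0$, gives $\|F(0)\|=O(\tau^2)$. So the zero $w^*$ of least norm has norm $O(\tau^2)$ and is orthogonal to $\ker B$.

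The table represented by $w^*$ lies in $X_S$ and satisfies $x^\top Ad=0$ on $\mathcal D$. A pure $y\notin Y_{S'}$ has $o(y)\ge1$, so by (7) this table earns at least $v-C\tau^2+\tau/2>v$ against it. The table is optimal by Lemma 1(c).

*The iteration rarely aborts.* Each entry of $(x,y)$ differs from the anchor's by at most $\|w\|_1$. Until an abort, (4) therefore defines valid strategies. For a leaf $z$ below $(I,a)$, the coefficient of $w(I,a)$ in $x(z)$ is $x^0(z)/x^0(I,a)$. Hence the vector formed in step 5 is unbiased for $F(w)$, and its norm is at most $C$.

For the analysis, run $m$ iterations regardless of $L$, and after an abort continue with the exact $F$. Then

$$w_t-w^*=-(\mathrm{Id}+\eta B)^tw^*+\eta\sum_{j<t}(\mathrm{Id}+\eta B)^{t-1-j}\zeta_j, \tag{8}$$

where the $\zeta_j$ are martingale differences of norm at most $C$.

Skew-symmetry gives $\|\mathrm{Id}+\eta B\|\le1+C\eta^2$. Since $\eta^2m=m^{-1/3}$, all powers up to the $m$th have norm at most two. The first term of (8) is $O(\tau^2)$. By Azuma's inequality and a union bound, an abort has probability at most

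$$Cm\,e^{-c/(\eta^2m)}=Cm\,e^{-cm^{1/3}} .$$

Equation (8) also gives $\|w_t\|\le Cm$ always.

*The mean at the random time.* The time $L$ is independent of the iteration, and its generating function is $\mathbb Ea^L=(1-(a-1)/\eta)^{-b}$ for $|a|<1+\eta$. Since $\|\mathrm{Id}+\eta B\|\le1+\eta/4$,

$$\mathbb E(\mathrm{Id}+\eta B)^L=(\mathrm{Id}-B)^{-b}.$$

This operator has norm at most $(1+c^2)^{-b/2}$ on the orthogonal complement of $\ker B$. The event $L>m$ contributes at most

$$\mathbb E\big[(1+\eta/4)^L;\,L>m\big]\le\Big(\frac{1+\eta/4}{1+\eta/2}\Big)^m\,\mathbb E(1+\eta/2)^L\le e^{-\eta m/6}\,2^b\le e^{-b},$$

and the same quantity bounds $\Pr(L>m)$.

Take expectations in (8) and add the bounds for truncation and abort. Since $b$ is of order $T^{1/3}$, the conditional mean of the output is within $Ce^{-cT^{1/3}}$ of the optimal table represented by $w^*$. The function $e$ is convex, Lipschitz and at most two. Averaging over steps 1 and 2, including their failure event, gives $e(\mathbb E\hat x)\le Ce^{-cT^{1/3}}$.

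With independent runs, the table of hand $k$ is independent of everything a strong opponent has seen. Hence

$$L_K^{\rm s}\le\sum_{k\ge1}e(\mathbb E\,x_k)\le C\sum_{k\ge1}\exp\big(-c\log^{4/3}(k+1)\big)<\infty .\qquad\square$$
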